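\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corol}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem*{remark}{Remark}

\newcommand{\NN}{\mathbb{N}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}
\newcommand{\dd}{\boldsymbol{d}}
\DeclareMathOperator{\Reg}{Reg}

\title{The Price of Predictability:\\ Online max-$T$ Testing under Unknown Dependence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Online closed testing requires predictable intersection tests, and the max-$T$ tests that exploit dependence in classical multiple testing are not predictable. We construct max-$T$ tests that are both predictable and consonant. Under the usual joint invariance of the null data, they give an online Westfall--Young procedure with finite-sample familywise error control for infinitely many hypotheses with unknown dependence.

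We then determine what predictability costs. Consider one-sided tests of means with Gaussian noise $Z_1,Z_2,\ldots$ of unit variance and arbitrary correlation. Measure power by the smallest effect that is detected with a prescribed probability, whatever the other effects are. Put $w_n=\EE\max_{i\le n}Z_i$ and $\rho_n=\EE\max_{i\le n}(Z_i-w_i)$. At some horizon up to $n$, every online procedure with familywise error control loses at least $\rho_n-C$ against the best offline procedure for that horizon. One online closed procedure, which knows neither the horizon nor the correlations, loses at most $\rho_n+\sqrt{2\log(2+\rho_n)}+C$ at all these horizons, provided that the number of independent replicates is a power of two and at least $C\log(2+w_n)$. Here $C$ depends only on the level and the prescribed power. The square-root term cannot be reduced by a constant factor in general. The price $\rho_n$ is bounded under equicorrelation, and its fastest possible growth is $(1+o(1))\sqrt{2\log w_n}$.
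\end{abstract}

\noindent\textbf{Keywords:} online multiple testing $\cdot$ closure principle $\cdot$ familywise error rate $\cdot$ Westfall--Young procedure $\cdot$ maximin power

\section{Introduction}

In online multiple testing \cite{FS}, each hypothesis of an unbounded sequence is decided before the next one is seen. Fischer, Bofill Roig and Brannath \cite{FBB} showed that the online procedures with familywise error rate (FWER) control are exactly the closed procedures of \emph{predictable} families of online intersection tests. Predictability means that an intersection, once rejected, stays rejected when later hypotheses are added to it. This identifies the constraint that separates online from offline testing, but it does not say how much power the constraint costs. That is the question of this paper.

The question is most pressing for dependent test statistics, as they arise when many outcomes are measured on the same individuals or many treatments share a control group. Offline, dependence is an advantage. The max-$T$ procedures of Dunnett \cite{Dun} and of Westfall and Young \cite{WY} correct only for the effective number of tests, and the latter does so without knowing the dependence. In the standard online procedures dependence is of no use or is harmful. Closed Alpha-Spending and the Online-Graph ignore it, and ADDIS-Spending and its closure lose power as the range of dependence grows \cite{TR,FBB}. One would like to know whether this is a defect of these procedures or a consequence of predictability.

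Subsequent work has exhausted the level of ADDIS procedures under independence \cite{FBBex}. It has also extended online closure to true discovery bounds \cite{FR} and to the false discovery rate \cite{XFR,dH}. Closest to our aim, Jankovic, Fischer and Brannath \cite{JFB} use resampling to adapt to the proportion of false hypotheses under arbitrary dependence. Under dependence their guarantee is asymptotic in the sample size, and their levels are still combined by Bonferroni's inequality. Online procedures have been compared with offline ones in independent sparse models for the false discovery rate \cite{CA}, and a regret based on error counts is studied in \cite{Hao}. In the offline setting, step-down procedures are maximin among monotone procedures under suitable assumptions on the model \cite{LRS}, and the Westfall--Young threshold approaches the oracle single-step threshold under block dependence and sparsity \cite{MMB}. To our knowledge, neither an online Westfall--Young procedure nor a sharp comparison of online and offline FWER control under general correlation has been given.

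We provide both. First, any monotone bound on the tail of the maximal null statistic can be turned into a predictable and consonant family of intersection tests. The construction applies to permutation distributions and has a simple short-cut. With permutation $p$-values and a matching choice of budgets, it makes every rejection that closed Alpha-Spending makes. Second, for one-sided Gaussian tests with any correlation structure, we identify the price of predictability in terms of worst-case detectable effects as
\[
\rho_n=\EE\max_{i\le n}\Big(Z_i-\EE\max_{j\le i}Z_j\Big),
\]
up to a constant and a remainder $\sqrt{2\log(2+\rho_n)}$ that is itself unavoidable for some structures (Theorems \ref{thm:main} and \ref{thm:size}). The lower bound covers all procedures, including non-monotone ones that know the correlations. The upper bound is achieved without this knowledge, from a number of replicates that need not grow faster than $\log\log n$.

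Several ingredients are borrowed. Monotone critical values as the source of step-down procedures are due to \cite{RW,GS}. Stages with summable error budgets are the doubling or stitching device of sequential analysis \cite{How}, and we fill the stages by the next-fit rule of bin packing \cite{Joh}. Subgroups of orthogonal sign vectors were proposed in \cite{KH} and studied for offline max-$T$ tests in \cite{Kon}. Our lower bound uses an independent copy of the noise, in the manner of classical symmetrization.

Section \ref{sec:setup} fixes the setting and Section \ref{sec:maxt} constructs the online max-$T$ procedures. Section \ref{sec:offline} compares them with offline procedures without assuming normality. Section \ref{sec:price} determines the price of predictability in the Gaussian case, and Section \ref{sec:disc} discusses the scope of the results. The proof of Theorem \ref{thm:size} is in the Appendix.

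\section{Online multiple testing and detection radii}\label{sec:setup}

We work in the framework of \cite{FBB} and write $[n]=\{1,\ldots,n\}$. Let $\mathcal P$ be a set of distributions on $(\Omega,\mathcal A)$ and let $(\mathcal F_i)_{i\in\NN}$ be a filtration, with $\mathcal F_\infty=\mathcal A$. The hypotheses $H_i\subseteq\mathcal P$ may be disclosed one at a time, but they are not chosen from the data. Put $I_0^{\PP}=\{i:\PP\in H_i\}$. A procedure $\dd=(d_i)$ rejects $H_i$ if $d_i=1$. It is \emph{online} if each $d_i$ is $\mathcal F_i$-measurable. It \emph{controls the FWER} at level $\alpha$ if $\PP(d_i=1\text{ for some }i\in I_0^\PP)\le\alpha$ for all $\PP\in\mathcal P$.

An online $\alpha$-level intersection test $\phi_I$, $I\subseteq\NN$, is an $\mathcal F_{\sup I}$-measurable level $\alpha$ test of $\bigcap_{i\in I}H_i$, with $\phi_\emptyset=0$. A family of such tests is \emph{predictable} if $\phi_I\le\phi_{I\cup J}$ whenever $I\subseteq[i]$ and $J\subseteq\NN\setminus[i]$ for some $i$. It is \emph{consonant} if $\phi_I=1$ implies that some $i\in I$ satisfies $\phi_J=1$ for all $J$ with $i\in J\subseteq I$.

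\begin{theorem}[{\cite[Section 3]{FBB}}]\label{thm:fbb}
For a predictable and consonant family of online $\alpha$-level intersection tests, the closed procedure $d_i=\min\{\phi_I:i\in I\}$ is online and controls the FWER at level $\alpha$. It satisfies $d_i=\phi_{I_i}$, where
\[
I_i=\{j<i:d_j=0\}\cup\{i\}.
\]
Every online procedure with FWER control arises in this way.
\end{theorem}

We study power in the \emph{location model}
\begin{equation}\label{eq:loc}
X_i=\theta_i+Z_i,\qquad H_i:\theta_i\le0\qquad(i\in\NN),
\end{equation}
where $\theta\in\RR^\NN$ is unrestricted and the law of $Z=(Z_i)$ does not depend on $\theta$. Throughout, $\alpha,\beta>0$ are fixed with $\alpha+\beta<1$.

\begin{definition}[Detection radius]
The \emph{detection radius} of $\dd$ for $H_i$ is
\[
\mu_i(\dd)=\inf\{\mu\in\RR:\ \PP_\theta(d_i=1)\ge1-\beta\text{ for all }\theta\text{ with }\theta_i\ge\mu\},\qquad\inf\emptyset=\infty .
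\]
\end{definition}

This is the effect size for which power $1-\beta$ can be promised for $H_i$ without assumptions on the other effects. Related maximin criteria appear in \cite{LRS,FLR}. FWER control at level $\alpha$ implies $\mu_i(\dd)\ge0$.

Unknown dependence will be learned from replicates. In the \emph{replicated model} we observe
\[
Y_{r,i}=N^{-1/2}\theta_i+E_{r,i}
\]
for $N$ units $r$, and $\mathcal F_i$ is generated by the $Y_{r,j}$ with $j\le i$. Then $X_i=N^{-1/2}\sum_rY_{r,i}$ follows \eqref{eq:loc}. We use one of two assumptions on the rows $E_r=(E_{r,i})_{i\in\NN}$.
\begin{itemize}
\item[(S)] The rows are independent, and $E_r$ has the same law as $-E_r$ for every $r$.
\item[(G)] The rows are independent centered Gaussian sequences with unit variances and a common correlation matrix $\Sigma$.
\end{itemize}
Clearly (G) implies (S). The matrix $\Sigma$ is arbitrary and may be singular.

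\section{Online max-$T$ testing}\label{sec:maxt}

Let $T_i$ be a real $\mathcal F_i$-measurable statistic whose large values speak against $H_i$. One cannot simply compare $T_i$ with the offline critical value for $H_1,\ldots,H_i$. For independent uniform $p$-values this gives levels of order $1/i$ and hence FWER one. We keep the information from which the offline critical values are computed, and use it differently.

\begin{definition}[Tail bound]\label{def:tail}
A \emph{tail bound} is a family of non-negative random variables $\pi(J,c)$, indexed by finite non-empty $J\subseteq\NN$ and $c\in\RR$, with the following properties.
\begin{enumerate}
\item $\pi(J,c)$ is $\mathcal F_{\max J}$-measurable, and $\pi(J,c)\le\pi(K,c)$ for $J\subseteq K$.
\item For every $\PP\in\mathcal P$ there is a $\sigma$-field $\mathcal G\subseteq\mathcal A$ such that, for all $c$ and all finite non-empty $J\subseteq I_0^\PP$,
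\[
\PP\Big(\max_{j\in J}T_j\ge c\,\Big|\,\mathcal G\Big)\le\pi(J,c)\quad\PP\text{-almost surely.}
\]
\end{enumerate}
\end{definition}

The $\sigma$-field $\mathcal G$ may depend on $\PP$ and is not needed to run the procedure.

A \emph{design} consists of real critical values $c_1\le c_2\le\ldots$ and budgets $\kappa_k>0$ with $\sum_k\kappa_k\le\alpha$. We set $c_\infty=\infty$. An index set \emph{fits stage $k$} if $\pi(J,c_k)\le\kappa_k$ for all its finite non-empty subsets $J$. A \emph{staging} of $I\subseteq\NN$ is a non-decreasing map $s:I\to\NN\cup\{\infty\}$ such that $s^{-1}(k)$ fits stage $k$ for every $k\in\NN$.

\begin{definition}[Online max-$T$ intersection test]\label{def:test}
For $I\subseteq\NN$, define $s^I(i)$ recursively along $i\in I$ as the smallest $k\in\NN$ such that
\begin{itemize}
\item $k\ge s^I(j)$ for all $j\in I$ with $j<i$, and
\item $\{j\in I:j<i,\ s^I(j)=k\}\cup\{i\}$ fits stage $k$.
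\end{itemize}
If there is no such $k$, put $s^I(i)=\infty$. The \emph{online max-$T$ intersection test} is
\[
\phi_I=\ind\{T_i\ge c_{s^I(i)}\text{ for some }i\in I\}.
\]
\end{definition}

\begin{theorem}[Online max-$T$ procedure]\label{thm:maxt}
For every tail bound and every design, the tests in Definition \ref{def:test} form a predictable and consonant family of online $\alpha$-level intersection tests. Their closed procedure is online, controls the FWER at level $\alpha$, and is given by
\begin{equation}\label{eq:short}
d_i=\ind\{T_i\ge c_{s^{I_i}(i)}\}.
\end{equation}
Moreover, for all $i,k\in\NN$,
\begin{equation}\label{eq:oracle}
\pi(I_i,c_k)\le\kappa_k\ \text{ and }\ T_i\ge c_k\quad\Longrightarrow\quad d_i=1.
\end{equation}
\end{theorem}

The proof rests on the following property of the greedy rule.

\begin{lemma}\label{lem:greedy}
The map $s^I$ is a staging of $I$, and $s^I\le s$ for every staging $s$ of $I$. In particular, $s^J\le s^I$ on $J$ whenever $J\subseteq I$. This holds for any array of numbers $\pi(J,c_k)$.
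\end{lemma}

\begin{proof}
By construction, $s^I$ is non-decreasing. A finite subset of $\{j\in I:s^I(j)=k\}$ with largest element $i$ is contained in the set that was required to fit stage $k$ when $s^I(i)$ was defined. Hence $s^I$ is a staging.

Let $s$ be a staging and suppose that $s^I(j)\le s(j)$ for all $j\in I$ with $j<i$. We may assume that $k=s(i)$ is finite. For these $j$ we have $s^I(j)\le s(j)\le k$, and so $s^I(j)=k$ forces $s(j)=k$. Thus $\{j\in I:j<i,\ s^I(j)=k\}\cup\{i\}$ is contained in $s^{-1}(k)$ and fits stage $k$. Both conditions in Definition \ref{def:test} hold for $k$, so $s^I(i)\le s(i)$. Finally, the restriction of $s^I$ to $J$ is a staging of $J$, which gives $s^J\le s^I$ on $J$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:maxt}]
The stage $s^I(i)$ is $\mathcal F_i$-measurable and depends on $I$ only through $I\cap[i]$. Therefore the tests are online and the family is predictable. If $T_i\ge c_{s^I(i)}$ and $i\in J\subseteq I$, then $T_i\ge c_{s^J(i)}$ by Lemma \ref{lem:greedy}. This is consonance.

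For the level, let $I\subseteq I_0^\PP$. Choose versions $\pi^0(J,c_k)$ of $\PP(\max_{j\in J}T_j\ge c_k\mid\mathcal G)$ for the finite non-empty $J\subseteq I$. Let $s^0$ be the greedy staging of $I$ computed from $\pi^0$. There are only countably many pairs $(J,k)$, so almost surely $\pi^0\le\pi$ for all of them. Then $s^I$ is also a staging for $\pi^0$, and $s^0\le s^I$ by Lemma \ref{lem:greedy}. With $B_k=\{i\in I:s^0(i)=k\}$ it follows that
\[
\PP(\phi_I=1)\le\sum_{k\in\NN}\PP(T_i\ge c_k\text{ for some }i\in B_k).
\]
The random set $B_k\cap[n]$ is $\mathcal G$-measurable and fits stage $k$ for $\pi^0$. Hence
\[
\PP(T_i\ge c_k\text{ for some }i\in B_k\cap[n])
=\sum_{\emptyset\ne J\subseteq I\cap[n]}\EE\big[\ind\{B_k\cap[n]=J\}\,\pi^0(J,c_k)\big]\le\kappa_k .
\]
Letting $n\to\infty$ and summing over $k$ gives $\PP(\phi_I=1)\le\alpha$.

Theorem \ref{thm:fbb} now shows that the closed procedure is online, controls the FWER and satisfies $d_i=\phi_{I_i}$. For $j\in I_i$ with $j<i$ we have $I_i\cap[j]=I_j$ and $\phi_{I_j}=0$, so $T_j<c_{s^{I_i}(j)}$. This proves \eqref{eq:short}. If $\pi(I_i,c_k)\le\kappa_k$, the constant map $k$ is a staging of $I_i$, because $\pi$ is monotone. Hence $s^{I_i}(i)\le k$, which proves \eqref{eq:oracle}.
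\end{proof}

\begin{remark}
The short-cut \eqref{eq:short} only needs the current stage $k$ and the set $B$ of hypotheses accepted in that stage, starting from $k=1$ and $B=\emptyset$. If $\pi(B\cup\{i\},c_k)\le\kappa_k$, then $H_i$ is tested with $c_k$. Otherwise it is tested with the first $c_l$, $l>k$, for which $\pi(\{i\},c_l)\le\kappa_l$. A rejection leaves $(k,B)$ unchanged. An acceptance replaces it by $(k,B\cup\{i\})$ in the first case and by $(l,\{i\})$ in the second.
\end{remark}

\subsection{Online Westfall--Young}

Let $D_j$ be the $\mathcal F_j$-measurable data for $H_j$, let $T_j=t_j(D_j)$, and let a finite group $G$ act measurably on each $D_j$. The usual assumption for permutation-based multiple testing is that
\begin{equation}\label{eq:inv}
(gD_j)_{j\in I_0^\PP}\text{ has the same law as }(D_j)_{j\in I_0^\PP}\qquad(g\in G,\ \PP\in\mathcal P).
\end{equation}

\begin{definition}[Online Westfall--Young]
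\emph{Online Westfall--Young} is the procedure \eqref{eq:short} with
\[
\pi(J,c)=\frac1{|G|}\Big|\Big\{g\in G:\max_{j\in J}t_j(gD_j)\ge c\Big\}\Big|.
\]
\end{definition}

To run it, one stores the set of $g$ for which some $j\in B$ reaches $c_k$. Given the transformed statistics for $H_i$, each check in the short-cut takes $O(|G|)$ operations, however many hypotheses have been tested before.

Recall that closed Alpha-Spending \cite{FBB}, with non-increasing weights $\gamma_t>0$ of sum at most one, tests $H_i$ at level $\alpha\gamma_{t(i)}$. Here $t(i)-1$ is the number of its earlier acceptances. Split the sequence $(\alpha\gamma_t)$ into consecutive runs of equal values, and let the $k$-th run consist of $n_k\ge1$ copies of $a_k$.

\begin{prop}\label{prop:wy}
Under \eqref{eq:inv}, online Westfall--Young controls the FWER for every design. Suppose in addition that $T_j=-p_j$, where $p_j$ is a permutation $p$-value with respect to $G$, and that $c_k=-a_k$ and $\kappa_k=n_ka_k$. Then it rejects every hypothesis that closed Alpha-Spending rejects with these $p$-values.
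\end{prop}

\begin{proof}
Let $\mathcal G$ consist of the $G$-invariant events of $(D_j)_{j\in I_0^\PP}$. By \eqref{eq:inv}, the conditional expectation of a bounded function of these data given $\mathcal G$ is its average over $G$. So Definition \ref{def:tail} holds, with equality, and Theorem \ref{thm:maxt} applies.

A permutation $p$-value satisfies $|\{g:p_j(gD_j)\le a\}|\le a|G|$. Hence $\pi(J,-a_k)\le|J|a_k$, and every set of at most $n_k$ indices fits stage $k$. Assigning the $t$-th element of $I_i$ to the run that contains position $t$ is therefore a staging. By Lemma \ref{lem:greedy}, $H_i$ is tested at a level of at least $\alpha\gamma_{|I_i|}$. If the claim holds for the hypotheses before $H_i$, then $|I_i|\le t(i)$, and so it holds for $H_i$.
\end{proof}

The gain can be arbitrarily large. If all hypotheses use the same data and statistic, for example, they are all tested at level $a_1$.

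\subsection{Online max-$T$ tests for location parameters}

In the location model we take $T_i=X_i-m_i$ for a \emph{centering} $(m_i)$. Suppose first that the law of $Z$ is known and that the $m_i$ are constants. Then
\[
\pi(J,c)=\PP\Big(\max_{j\in J}(Z_j-m_j)\ge c\Big)
\]
is a tail bound with trivial $\mathcal G$, since $X_j\le Z_j$ under $H_j$. We call the resulting procedure \emph{online Dunnett}. At step $i$ it uses only the law of $(Z_1,\ldots,Z_i)$.

For unknown laws, consider the replicated model with $N=2^h$, $h\ge1$. Index the units by $r\in\{0,1\}^h$, with addition modulo two. For $u\in\{0,1\}^h$ put
\[
X_i^u=N^{-1/2}\sum_r(-1)^{u\cdot r}Y_{r,i},\qquad Z_i^u=N^{-1/2}\sum_r(-1)^{u\cdot r}E_{r,i}.
\]
Then $X^0=X$ and $Z^0=Z$, while $X^u=Z^u$ for $u\ne0$. Let $U=\{u:u_1=0\}$, a subgroup with $N/2$ elements. We use $U$ for calibration and its complement for the \emph{estimated centering}
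\[
\widehat w_i=\frac2N\sum_{u\notin U}\max_{j\le i}X_j^u .
\]

\begin{definition}[Online sign-flip procedure]
Let the $m_i$ be constants, or let $m_i=\widehat w_i$ for all $i$. The \emph{online sign-flip procedure} is \eqref{eq:short} with $T_i=X_i-m_i$ and
\[
\pi(J,c)=\frac2N\Big|\Big\{u\in U:\max_{j\in J}(X_j^u-m_j)\ge c\Big\}\Big|.
\]
\end{definition}

\begin{prop}\label{prop:flip}
Under {\rm(S)}, the online sign-flip procedure controls the FWER for the hypotheses $H_i:\theta_i\le0$, for every design and every $N=2^h$, $h\ge1$.
\end{prop}

\begin{proof}
Measurability and monotonicity of $\pi$ are clear. The flip $E_r\mapsto(-1)^{v\cdot r}E_r$ preserves the law of $E$ and maps $Z^u$ to $Z^{u+v}$. Let $\mathcal G$ consist of the events of $E$ that are invariant under all flips with $v\in U$. These flips permute the $Z^u$ with $u\notin U$, so each $m_j$ is $\mathcal G$-measurable. If $\theta_j\le0$ for all $j\in J$, then
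\[
\PP\Big(\max_{j\in J}T_j\ge c\,\Big|\,\mathcal G\Big)
=\frac2N\sum_{v\in U}\ind\Big\{\max_{j\in J}(\theta_j+Z_j^v-m_j)\ge c\Big\}\le\pi(J,c),
\]
because $\theta_j+Z_j^0=X_j^0$ and $\theta_j+Z_j^v\le X_j^v$ for $v\ne0$. Now apply Theorem \ref{thm:maxt}.
\end{proof}

Our power bounds for this procedure all follow from the next lemma.

\begin{lemma}\label{lem:power}
Assume {\rm(S)} and let $\dd$ be the online sign-flip procedure. Let $N\kappa_k\ge4$, and let the constants $a_1,\ldots,a_n$, $\Delta\ge0$ and $b$ satisfy
\[
\PP\Big(\max_{i\le n}|m_i-a_i|>\Delta\Big)\le\frac\beta3,\quad
\PP\Big(\max_{i\le n}(Z_i-a_i)\ge c_k-\Delta\Big)\le\frac{\beta\kappa_k}6,\quad
\max_{i\le n}\PP(Z_i<-b)\le\frac\beta3 .
\]
Then $\mu_i(\dd)\le a_i+c_k+\Delta+b$ for all $i\le n$.
\end{lemma}

\begin{proof}
Put $Q=\frac2N|\{u\in U\setminus\{0\}:\max_{j\le n}(Z_j^u-a_j)\ge c_k-\Delta\}|$. Each $Z^u$ has the law of $Z$, so $\EE Q\le\beta\kappa_k/6$. By Markov's inequality, $\PP(Q>\kappa_k/2)\le\beta/3$.

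Fix $i\le n$ and $\theta$ with $\theta_i\ge a_i+c_k+\Delta+b$. With probability at least $1-\beta$ we have simultaneously $\max_{j\le n}|m_j-a_j|\le\Delta$, $Q\le\kappa_k/2$ and $Z_i\ge-b$. On this event $T_i\ge c_k$ and
\[
\pi(I_i,c_k)\le\pi([n],c_k)\le 2/N+Q\le\kappa_k .
\]
Thus $d_i=1$ by \eqref{eq:oracle}.
\end{proof}

\section{Comparison with offline procedures}\label{sec:offline}

A procedure need not compare $X_i$ with a threshold. It could, for instance, use the other coordinates to estimate $Z_i$. To measure the cost of predictability we need a bound that covers such procedures and allows a different radius for each hypothesis.

Call a procedure \emph{based on $X$} if it is a measurable function of the entire sequence $X$ and of an auxiliary variable $W$. Here $W$ is independent of $Z$ and its law does not depend on $\theta$. Such a procedure need not be online and may be tailored to the law of $Z$. Under (G), every procedure in the replicated model is based on $X$, because the residuals $Y_{r,i}-N^{-1/2}X_i$ can be included in $W$.

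\begin{prop}\label{prop:swap}
Consider model \eqref{eq:loc} with an arbitrary law of $Z$. Let $\dd$ be based on $X$ and control the FWER for $(H_i)_{i\in S}$, $S\subseteq\NN$, at level $\alpha'$. If $\PP(Z_i>b)\le\delta<1-\beta$ for all $i\in S$, then
\[
\PP\big(Z_i>\mu_i(\dd)+b\text{ for some }i\in S\big)\le\frac{\alpha'}{1-\beta-\delta}.
\]
\end{prop}

\begin{proof}
Let $Z'$ be a copy of $Z$ that is independent of $(Z,W)$. Apply $\dd$ to the data $X_i^*=Z_i+Z_i'-b$, $i\in\NN$. Let $A$ be the event in the statement. On $A$, let $\iota$ be the first $i\in S$ with $Z_i-b>\mu_i(\dd)$. Both $A$ and $\iota$ are determined by $Z$. Put
\[
F=A\cap\{d_\iota(X^*,W)=1\}\cap\{Z'_\iota\le b\}.
\]
Given $Z$, the data $X^*$ follow \eqref{eq:loc} with parameter $(Z_i-b)_i$ and noise $Z'$. On $A$, the hypothesis $H_\iota$ is therefore rejected with conditional probability at least $1-\beta$, while $Z'_\iota>b$ has conditional probability at most $\delta$. Hence $\PP(F)\ge(1-\beta-\delta)\PP(A)$.

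Given $Z'$, the same data follow \eqref{eq:loc} with parameter $(Z'_i-b)_i$ and noise $Z$. For this parameter, $F$ entails the rejection of a true hypothesis with index in $S$. Hence $\PP(F)\le\alpha'$.
\end{proof}

Together with Lemma \ref{lem:power}, this shows that the online sign-flip procedure keeps up with any offline procedure based on $X$ that is run at a reduced level.

\begin{theorem}\label{thm:match}
Assume {\rm(S)}, and let $b>0$ satisfy $\PP(|Z_i|>b)\le\min\{\beta/3,(1-\beta)/2\}$ for all $i$. Let $\dd$ be the online sign-flip procedure with constant centering $(m_i)$, and let $N\kappa_k\ge4$. Suppose that some procedure $\dd'$ based on $X$ controls the FWER for $H_1,\ldots,H_n$ at level $\beta(1-\beta)\kappa_k/12$ and satisfies
\[
\mu_i(\dd')<m_i+c_k-b\qquad(i\le n).
\]
Then $\mu_i(\dd)\le m_i+c_k+b$ for all $i\le n$.
\end{theorem}

\begin{proof}
Proposition \ref{prop:swap} with $\delta=(1-\beta)/2$ gives $\PP(\max_{i\le n}(Z_i-m_i)\ge c_k)\le\beta\kappa_k/6$. Apply Lemma \ref{lem:power} with $a_i=m_i$ and $\Delta=0$.
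\end{proof}

For example, take $m_i=0$ and $c_k=kb$. An offline radius $\mu\ge0$ at the reduced level is then matched by an online radius of at most $\mu+3b$, where the relevant stage is $k=\lfloor\mu/b\rfloor+2$. Both the reduction of the level and the required number of replicates depend on $\mu/b$, and not otherwise on the number of hypotheses.

\section{The price of predictability}\label{sec:price}

We now assume (G) and compare online and offline procedures at the same level $\alpha$. The \emph{offline optimum} for horizon $n$ is
\[
\mu_n^*=\inf\Big\{\max_{i\le n}\mu_i(\dd):\ \dd\text{ controls the FWER for }H_1,\ldots,H_n\text{ at level }\alpha\Big\}.
\]
The procedures in the infimum may use all the data, may depend on $n$ and $\Sigma$, and have to control the FWER only for this $\Sigma$. Note that $\mu_n^*$ is non-decreasing in $n$. An online procedure has to serve all horizons at once. Its \emph{regret} up to $n$ is
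\[
\Reg_n(\dd)=\max_{l\le n}\Big(\max_{i\le l}\mu_i(\dd)-\mu_l^*\Big)=\max_{i\le n}\big(\mu_i(\dd)-\mu_i^*\big).
\]
By Theorem \ref{thm:fbb}, the regret that no online procedure can avoid is the cost of requiring predictable intersection tests. Define the non-negative, non-decreasing sequences
\[
w_n=\EE\max_{i\le n}Z_i,\qquad\rho_n=\EE\max_{i\le n}(Z_i-w_i).
\]
We use the design
\begin{equation}\label{eq:design}
c_k=k,\qquad\kappa_k=\frac{\alpha}{(k+3)\log^2(k+3)},
\end{equation}
for which $\sum_k\kappa_k\le\alpha/\log3<\alpha$.

\begin{theorem}[Price of predictability]\label{thm:main}
There is a constant $C$, depending only on $\alpha$ and $\beta$, such that the following holds under {\rm(G)} for every $\Sigma$ and every $n$.
\begin{enumerate}
\item Every procedure $\dd$ with FWER control at level $\alpha$, even one designed for this $\Sigma$, satisfies
\[
\Reg_n(\dd)\ge\rho_n-C .
\]
\item If $N$ is a power of two and $N\ge C\log(2+w_n)$, the online sign-flip procedure with centering $(\widehat w_i)$ and design \eqref{eq:design} satisfies
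\begin{equation}\label{eq:upper}
\Reg_n(\dd)\le\rho_n+\sqrt{2\log(2+\rho_n)}+C .
\end{equation}
\item If $\Sigma$ is known, online Dunnett with centering $(w_i)$ and design \eqref{eq:design} satisfies \eqref{eq:upper} for every $N\ge1$.
\end{enumerate}
\end{theorem}

The procedure in part 2 depends on none of $n$, $\Sigma$ and $\beta$. By Proposition \ref{prop:flip}, its FWER control needs neither normality nor the lower bound on $N$.

The proof uses Gaussian concentration \cite[Chapter 5]{BLM}. For any constants $a_i$, the variable $\xi=\max_{i\le n}(Z_i-a_i)$ satisfies
\begin{equation}\label{eq:conc}
\EE e^{\lambda(\xi-\EE\xi)}\le e^{\lambda^2/2}\quad(\lambda\in\RR),\qquad
\PP\big(\pm(\xi-\EE\xi)\ge t\big)\le e^{-t^2/2}\quad(t\ge0).
\end{equation}
The first inequality implies $\operatorname{Var}\xi\le1$. It also implies that the maximum of $L$ variables of the form $\xi-\EE\xi$, however dependent, has mean at most $\sqrt{2\log L}$ \cite[Section 2.5]{BLM}. In particular $w_n\le\sqrt{2\log n}$, so order $\log\log n$ replicates always suffice in part 2. We write $\Phi$ for the standard normal distribution function and first prove two lemmas.

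\begin{lemma}\label{lem:bench}
There is $C_0=C_0(\alpha,\beta)$ with the following property. If $\dd$ controls the FWER for $H_1,\ldots,H_n$ at level $\alpha$ and $\mu_1(\dd),\ldots,\mu_n(\dd)$ are finite, then
\begin{equation}\label{eq:profile}
\EE\max_{i\le n}\big(Z_i-\mu_i(\dd)\big)\le C_0 .
\end{equation}
Moreover, $|\mu_n^*-w_n|\le C_0$.
\end{lemma}

\begin{proof}
Put $\delta=(1-\alpha-\beta)/2$, $b=\Phi^{-1}(1-\delta)$ and $\xi=\max_{i\le n}(Z_i-\mu_i(\dd))$. Since $1-\beta-\delta=\alpha+\delta$, Proposition \ref{prop:swap} gives $\PP(\xi\le b)\ge\delta/(\alpha+\delta)$. The lower tail bound in \eqref{eq:conc} then forces $\EE\xi\le b+\sqrt{2\log(1+\alpha/\delta)}$. This proves \eqref{eq:profile}, and hence $\mu_n^*\ge w_n-C_0$.

Conversely, reject $H_i$, $i\le n$, when $X_i\ge w_n+\sqrt{2\log(1/\alpha)}$. This controls the FWER by \eqref{eq:conc}, and all its radii equal $w_n+\sqrt{2\log(1/\alpha)}+\Phi^{-1}(1-\beta)$. Enlarge $C_0$ if necessary.
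\end{proof}

\begin{lemma}\label{lem:groups}
We have $\rho_n\le1+\sqrt{2\log(1+w_n)}$. If $N=2^h$ with $h\ge1$, then also
\[
\PP\Big(\max_{i\le n}|\widehat w_i-w_i|>2\Big)\le4(1+w_n)e^{-N/4}.
\]
\end{lemma}

\begin{proof}
Partition $[n]$ according to the value of $\lfloor w_i\rfloor$. This gives at most $1+w_n$ intervals. Let $i^-$ and $i^+$ be the endpoints of the interval that contains $i$. Then
\[
Z_i-w_i\le1+\Big(\max_{j\le i^+}Z_j-w_{i^+}\Big),
\]
and the first claim follows from the maximal inequality stated after \eqref{eq:conc}.

The matrix $(N^{-1/2}(-1)^{u\cdot r})_{u,r}$ is orthogonal, so under (G) the $Z^u$ are independent copies of $Z$. Thus $\widehat w_i$ is the mean of $N/2$ independent copies of $\max_{j\le i}Z_j$, and \eqref{eq:conc} gives $\PP(|\widehat w_i-w_i|>1)\le2e^{-N/4}$. Outside an event of probability at most $4(1+w_n)e^{-N/4}$, the error is at most one at all endpoints. Since $\widehat w_i$ is non-decreasing, we then have, for every $i\le n$,
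\[
w_i-2\le w_{i^-}-1\le\widehat w_{i^-}\le\widehat w_i\le\widehat w_{i^+}\le w_{i^+}+1\le w_i+2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For part 1 we may assume that the first $n$ radii are finite. By Lemma \ref{lem:bench},
\[
\rho_n\le\EE\max_{i\le n}\big(Z_i-\mu_i(\dd)\big)+\max_{i\le n}\big(\mu_i(\dd)-w_i\big)\le2C_0+\Reg_n(\dd).
\]

For the upper bounds, choose $A\ge2$ with $(A+4)^3e^{-A^2/2}\le\alpha\beta/6$ and put
\[
\ell=\sqrt{2\log(2+\rho_n)},\qquad k=\lceil\rho_n+\ell+A\rceil+2 .
\]
Since $\ell\le2+\rho_n$, we have
\begin{equation}\label{eq:k}
k+3\le(A+4)(2+\rho_n).
\end{equation}
Consequently $\log(k+3)\le\log(A+4)+\ell^2/2\le(A+4)e^{\ell}$, and so $\alpha/\kappa_k\le(A+4)^3(2+\rho_n)e^{2\ell}$. By \eqref{eq:conc},
\begin{equation}\label{eq:tail}
\PP\Big(\max_{i\le n}(Z_i-w_i)\ge k-2\Big)\le e^{-(\ell+A)^2/2}
=\frac{e^{-A\ell}\,e^{-A^2/2}}{2+\rho_n}\le\frac{\beta\kappa_k}6 .
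\end{equation}

For part 2 we apply Lemma \ref{lem:power} with $a_i=w_i$, $\Delta=2$ and $b=\Phi^{-1}(1-\beta/3)$. The second of its three probability bounds is \eqref{eq:tail}, and the third holds by the choice of $b$. By Lemma \ref{lem:groups}, the first holds if $N\ge4\log(12(1+w_n)/\beta)$. It remains to ensure $N\kappa_k\ge4$. From $\log^2x\le x$ for $x\ge1$, \eqref{eq:k} and Lemma \ref{lem:groups},
\[
\frac4{\kappa_k}\le\frac{4(k+3)^2}\alpha\le\frac{4(A+4)^2}{\alpha}\Big(3+\sqrt{2\log(1+w_n)}\Big)^2 .
\]
Both requirements on $N$ therefore follow from $N\ge C\log(2+w_n)$ if $C=C(\alpha,\beta)$ is large enough. We obtain $\mu_i(\dd)\le w_i+k+2+b$ for all $i\le n$. Since $w_i\le\mu_i^*+C_0$, this gives \eqref{eq:upper}.

For part 3, \eqref{eq:tail} shows that $\pi([n],c_k)\le\kappa_k$. By \eqref{eq:oracle}, $H_i$ with $i\le n$ is rejected whenever $X_i\ge w_i+k$. Hence $\mu_i(\dd)\le w_i+k+\Phi^{-1}(1-\beta)$, and \eqref{eq:upper} follows as before.
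\end{proof}

\begin{remark}
Part 1 also covers procedures that see all future data. So the price $\rho_n$ is caused by having to make one decision on each hypothesis that stands for all horizons. By part 2, not knowing the future data and the correlations adds at most the remainder in \eqref{eq:upper}, given enough replicates.
\end{remark}

\subsection{Size of the price}

The next theorem shows that the price can be bounded, that the bound on $\rho_n$ in Lemma \ref{lem:groups} is attained to first order, and that the remainder in \eqref{eq:upper} is needed. Its proof is in the Appendix.

\begin{theorem}\label{thm:size}
Assume {\rm(G)}.
\begin{enumerate}
\item If all off-diagonal correlations equal some $\eta\in[0,1)$, then $w_n=\sqrt{2(1-\eta)\log n}+O(1)$ and $\sup_n\rho_n<\infty$.
\item There is a $\Sigma$ with $w_n\to\infty$ and $\rho_n/\sqrt{2\log w_n}\to1$.
\item There is a $\Sigma$ with $\rho_n\to\infty$ for which every procedure with FWER control at level $\alpha$ satisfies
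\[
\limsup_{n\to\infty}\frac{\Reg_n(\dd)-\rho_n}{\sqrt{2\log\rho_n}}\ge1 .
\]
\end{enumerate}
\end{theorem}

Under independence, online testing thus costs only a bounded amount in detectable effect. Correlation can make this cost unbounded, but the cost is always of smaller order than $\mu_n^*$ when $\mu_n^*\to\infty$. The structure in part 2 consists of rapidly growing batches with one common factor per batch. An offline procedure only has to guard against the factors of the last few batches. An online procedure has to guard against each of them in turn.

\subsection{Comparison with closed Alpha-Spending}

Apply closed Alpha-Spending to $p_i=1-\Phi(X_i)$. If $\theta_1,\ldots,\theta_{n-1}\to-\infty$, it tests $H_n$ at level $\alpha\gamma_n\le\alpha/n$ with probability tending to one. Whatever $\Sigma$ is, its radius for $H_n$ is therefore at least
\[
\Phi^{-1}(1-\alpha/n)+\Phi^{-1}(1-\beta)=\sqrt{2\log n}+O(1).
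\]
For equally sized treatment arms that share one control group of the same size, we have $\eta=1/2$. Online Dunnett then achieves a radius of at most $\sqrt{\log n}+O(1)$, by Theorems \ref{thm:main} and \ref{thm:size}. For large $n$, this halves the sample size needed to guarantee a given power.

It is observed in \cite{FBB} that the levels of the procedures considered there tend to zero outside extreme cases. In terms of radii, the following corollary says exactly when such a decline is unavoidable.

\begin{corol}
Assume {\rm(G)}, let $(a_i)$ be any real sequence, and put $L=\sup_n\EE\max_{i\le n}(Z_i-a_i)$. If $L=\infty$, then $\sup_i(\mu_i(\dd)-a_i)=\infty$ for every procedure with FWER control at level $\alpha$. If $L<\infty$, this supremum is finite for the online sign-flip procedure with centering $(a_i)$ and design \eqref{eq:design}, as soon as $N=2^h$ exceeds a constant that depends only on $\alpha$, $\beta$ and $L$.
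\end{corol}

\begin{proof}
The first claim follows from \eqref{eq:profile}. For the second, fix $k\in\NN$ with $k>L$ and $e^{-(k-L)^2/2}\le\beta\kappa_k/6$. If $N\ge4/\kappa_k$, then by \eqref{eq:conc} Lemma \ref{lem:power} applies for every $n$, with $\Delta=0$ and $b=\Phi^{-1}(1-\beta/3)$.
\end{proof}

Taking $a_i=0$, we see that, with enough replicates, some fixed effect size stays detectable along the whole infinite sequence if and only if $\sup_nw_n<\infty$. This is the case, for example, if $\Sigma$ has finite rank $q$, since then $w_n\le\sqrt q$.

\section{Discussion}\label{sec:disc}

Predictability does not prevent closed procedures from benefiting from dependence. Any monotone tail bound for the maximal null statistic gives a predictable and consonant family, so Dunnett and Westfall--Young tests have online versions with finite-sample FWER control. For one-sided Gaussian tests, the remaining gap to the best offline procedure is $\rho_n$, up to the terms in Theorem \ref{thm:main}, for each correlation structure separately.

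The optimality statements concern detection radii, which are worst-case over the other effects. They leave room for gains when the effects are known to be sparse, or when many null hypotheses are conservative. In particular, we do not claim a uniform improvement of ADDIS procedures. The constants have not been optimized, and the design \eqref{eq:design} was chosen for its behavior at large $k$. Good designs for a moderate number of hypotheses would need numerical study, which we have not undertaken. For fixed $N$ and unknown $\Sigma$, the FWER is controlled along the entire sequence, while the regret bound holds as long as $\log(2+w_n)\le N/C$.

Two questions remain open. One is whether the condition on $N$ can be removed while keeping FWER control under (S). The other is the price of predictability for two-sided tests of point null hypotheses. Theorem \ref{thm:maxt} covers such tests, but the proof of Proposition \ref{prop:swap} uses that each null hypothesis is a half-line.

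\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{theorem}{0}
\subsection*{Omitted proofs}

Let $\varepsilon_1,\varepsilon_2,\ldots$ be independent standard normal variables and put $e_m=\EE\max_{i\le m}\varepsilon_i$. We use the classical estimate $e_m=\sqrt{2\log m}+O(1)$. For a centered Gaussian sequence $V$ with unit variances, write $w_K(V)$ and $\rho_K(V)$ for the quantities of Section \ref{sec:price} computed from $V$. For $K\ge2$,
\begin{equation}\label{eq:incr}
0\le w_K(V)-w_{K-1}(V)\le\EE(V_K-V_1)_+\le2/\sqrt{2\pi}<1 .
\end{equation}
The following construction turns the expected maxima of one sequence into the price of another.

\begin{lemma}\label{lem:lift}
Let $V$ be a centered Gaussian sequence with unit variances. There are a centered Gaussian sequence $Z$ with unit variances and consecutive blocks $B_k=\{n_{k-1}+1,\ldots,n_k\}$, with $0=n_0<n_1<\ldots$, such that
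\begin{equation}\label{eq:lift}
\Big|\EE\max_{k\le K}\max_{i\in B_k}(Z_i-k-a_k)-\EE\max_{k\le K}(V_k-a_k)\Big|\le3
\end{equation}
for all $K$ and all constants $a_k$. Moreover, for all $K$ and all $n\in B_K$,
\begin{equation}\label{eq:lift2}
|w_n(Z)-K|\le4,\qquad|\rho_n(Z)-w_K(V)|\le8 .
\end{equation}
\end{lemma}

\begin{proof}
Let $\tau_k=2^{-k}$ and let $|B_k|$ be the smallest $m$ with $\tau_ke_m\ge k$. By \eqref{eq:incr}, $k\le\tau_ke_{|B_k|}\le k+\tau_k$. Take $(\varepsilon_i)$ independent of $V$ and set
\[
Z_i=\sqrt{1-\tau_k^2}\,V_k+\tau_k\varepsilon_i\qquad(i\in B_k).
\]
The variable $R_k=\max_{i\in B_k}Z_i-k-V_k$ satisfies
\[
\EE|R_k|\le\tau_k^2\,\EE|V_k|+\tau_k\,\EE\Big|\max_{i\in B_k}\varepsilon_i-e_{|B_k|}\Big|+\tau_k\le3\tau_k .
\]
The left side of \eqref{eq:lift} is at most $\sum_k\EE|R_k|\le3$.

By Jensen's inequality,
\[
K\le\EE\max_{k\le K}(V_k+k)\le\log\sum_{k\le K}e^{k+1/2}\le K+1 .
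\]
So \eqref{eq:lift} with $a_k=-k$ gives $K-3\le w_{n_K}(Z)\le K+4$. As $w_n(Z)$ is non-negative and non-decreasing, the first bound in \eqref{eq:lift2} follows. Combining that bound with \eqref{eq:lift} for $a_k=0$ gives $|\rho_{n_K}(Z)-w_K(V)|\le7$. As $\rho_n(Z)$ is non-negative and non-decreasing, \eqref{eq:incr} now yields the second bound.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:size}]
\emph{Part 1.} Write $Z_i=\sqrt\eta\,\varepsilon_0+\sqrt{1-\eta}\,\varepsilon_i$ with a further independent standard normal $\varepsilon_0$. Then $w_n=\sqrt{1-\eta}\,e_n$ and $\rho_n=\sqrt{1-\eta}\;\EE\max_{i\le n}(\varepsilon_i-e_i)$. For $t\ge1$,
\[
\PP\Big(\sup_i\big(\varepsilon_i-\sqrt{2\log i}\big)>t\Big)\le e^{-t^2/2}\sum_{i\ge1}i^{-1}e^{-\sqrt{2\log i}},
\]
and the series converges. Since $e_i=\sqrt{2\log i}+O(1)$, both claims follow.

\emph{Part 2.} Apply Lemma \ref{lem:lift} to a sequence $V$ of independent variables. For $n\in B_K$ we obtain $w_n=K+O(1)$ and $\rho_n=\sqrt{2\log K}+O(1)$.

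\emph{Part 3.} Let $V$ be the sequence constructed in part 2, and apply Lemma \ref{lem:lift} to it. Write $w_n$ and $\rho_n$ for the quantities of the resulting $Z$. By \eqref{eq:lift2}, $\rho_{n_K}=w_K(V)+O(1)\to\infty$, and $w_i+\rho_i\le k+w_k(V)+12$ for $i\in B_k$. So \eqref{eq:lift} with $a_k=w_k(V)$, followed by part 2, gives
\begin{equation}\label{eq:third}
\EE\max_{i\le n_K}(Z_i-w_i-\rho_i)\ge\rho_K(V)-15=(1+o(1))\sqrt{2\log\rho_{n_K}} .
\end{equation}
Suppose that, for some $\dd$ with FWER control, the limit superior in the theorem is smaller than some $\gamma\in(0,1)$. Since $\Reg_n(\dd)$ is non-decreasing, all radii of $\dd$ are then finite. By Lemma \ref{lem:bench} and the monotonicity of $\rho_n$,
\[
\max_{i\le n_K}\big(\mu_i(\dd)-w_i-\rho_i\big)\le C_0+\max_{i\le n_K}\big(\Reg_i(\dd)-\rho_i\big)\le\gamma\sqrt{2\log\rho_{n_K}}+O(1)
\]
as $K\to\infty$. Adding \eqref{eq:profile} bounds the left side of \eqref{eq:third} by $\gamma\sqrt{2\log\rho_{n_K}}+O(1)$, which is a contradiction.
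\end{proof}

\end{document}
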